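# The Rate Cost of Using the Eavesdropper's Side Information in Secure Lossless Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure lossless compression is studied when the encoder observes the eavesdropper's side information $E$ in addition to the source $A$, while the legitimate receiver observes $B$. With unlimited rate, the largest equivocation is $I(A;B|E)$. This value has been reported to be achievable at the Slepian-Wolf rate. It is shown here that approaching it can require a rate exponential in the entropy of the source. For $B$ and $E$ conditionally independent given $A$, the worst-case tradeoff over sources with $q$ letters is determined up to absolute constants. If the rate exceeds the Slepian-Wolf rate by $r$ nats, the worst-case loss in equivocation is $\frac12\ln\frac{q}{1+r}+O(1)$ for $r\le 3q$, and is of order $\exp(-2r/(q-1))$ for larger $r$. For every $q$, the exact constant is found as $r\to\infty$. Without conditional independence, it is shown that no rate depending only on $q$ guarantees a small loss.

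## I. Introduction

Consider a sensor (Alice) that reports its measurements to an access point (Bob) over a public link. Bob and an eavesdropper (Eve) each have a noisy observation of the measured phenomenon. Suppose that Eve's observation comes from a captured node whose readings Alice still receives. Alice can then shape her message around what Eve already knows. Bob does not see those readings, however, so he must be told how the message was shaped. We ask how much rate this takes.

Equivocation was used to measure secrecy over noisy channels in [1], [2]. For a noiseless link with side information at Bob and Eve, Prabhakaran and Ramchandran [3] found the minimum leakage. Gündüz, Erkip and Poor [4] added a rate constraint and considered giving Eve's side information to Alice. For this case, [4, Theorem 4.1] states, with the proof omitted, that the achievable region is
$$R_A\ge H(A|B),\qquad \Delta\le I(A;B|E).\tag{1}$$
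The statement is repeated in [5]. According to (1), the added secrecy costs no rate. Later, Villard and Piantanida [6] solved the lossy problem with uncoded side information at Bob and Eve, and Chia and Kittichokechai [7] studied an encoder that knows Bob's side information.

One way for Alice to use $E$ is to describe an approximation of it. This relates our question to channel degrading and upgrading [8], [9] and to the quantization of probability vectors [10]. For a source with $q$ letters and a rate $r$ above $H(A|B)$, inserting [9, Theorem 2] into Theorem 3.1 below bounds the loss in equivocation by $128(q-1)\lfloor \exp(r/(q-1))\rfloor^{-2}$. The quantizers of [10] reduce the dependence on $q$ to a polylogarithmic factor. These bounds are not informative when $r$ is much smaller than $q$. The known lower bounds for degrading and upgrading assume a Markov chain that Alice need not respect, so they do not apply to our problem.

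In this paper, we first show that the rate bound in (1) is incorrect, even for the erasure example of [4]. The correct region is a specialization of [6], and our main contribution is its worst-case evaluation. Assuming that $B$ and $E$ are conditionally independent given $A$, we show that the excess rate needed to bring every $q$-ary source within $g$ nats of $I(A;B|E)$ is
$$q\,\ln\frac{1}{1-\exp(-2g)},$$
up to absolute multiplicative and additive constants. For fixed $g$ this is linear in $q$, whereas sending the source uncompressed takes only $\ln q$. We also find the exact asymptotics as $g\to0$, and show that conditional independence cannot be dropped.

## II. System Model

The sequences $A^N,B^N,E^N$ are i.i.d. over finite alphabets. Alice observes $(A^N,E^N)$, Bob observes $B^N$, and Eve observes $E^N$. In the terminology of [4], switch $S_E$ is closed and switch $S_B$ is open. Except in Proposition 4.4, we assume that $B-A-E$ is a Markov chain:
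$$p(a,b,e)=p(a,e)\,W(b|a).\tag{2}$$

A code consists of a possibly randomized encoder, which maps $(A^N,E^N)$ to a public message $J\in\mathcal J$, and a decoder, which maps $(J,B^N)$ to an estimate $\hat A^N$.

**Definition 2.1.** The pair $(R_A,\Delta)$ is *achievable* if for every $\epsilon>0$ some code satisfies
$$\ln|\mathcal J|\le N(R_A+\epsilon),\qquad P(\hat A^N\ne A^N)\le\epsilon,\qquad H(A^N|J,E^N)\ge N(\Delta-\epsilon).$$

We call $r=R_A-H(A|B)$ the *excess rate*. For $r\ge0$, $\Delta^*(r)$ denotes the largest achievable equivocation. Eve's posterior distribution of $A$ is $\rho_e=p(\cdot|e)$. Information is measured in nats unless stated otherwise, and $\mathrm e$ is Euler's number.

We repeatedly use the fact that $H(X|Y)\le\mathbb E[-\ln Q(X|Y)]$ for every conditional distribution $Q$, together with its counterparts for mutual information and differential entropy. We call $Q$ the *reference distribution*.

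## III. Eve's Side Information at Alice

An auxiliary random variable $U$ is called *admissible* if $B-A-(E,U)$ is a Markov chain.

**Theorem 3.1.** *Under (2), $(R_A,\Delta)$ is achievable if and only if some admissible $U$ satisfies*
$$R_A\ge H(A|B)+I(U;E|A),\tag{3}$$
$$\Delta\le H(A|U,E)-H(A|U,B).\tag{4}$$
*The region is the same whether $U$ has an arbitrary alphabet or at most $|\mathcal A||\mathcal E|+1$ values.*

*Proof:* See Appendix I. ∎

The theorem can also be derived from [6, Theorem 3], by taking $(A,E)$ as the source and measuring distortion on $A$ alone. The bound (4) is the one given in [4]. The term missing there is $I(U;E|A)$.

Define the *loss* $\ell(U)$ as $I(A;B|E)$ minus the right side of (4). The chain rule and admissibility give two expressions for it:
$$\ell(U)=I(A;U|E)+H(A|B,U)-H(A|B,E),\tag{5}$$
$$\ell(U)=I(U;B|E)+I(A;E|B,U).\tag{6}$$
Theorem 3.1 then reads
$$I(A;B|E)-\Delta^*(r)=\min\{\ell(U):I(U;E|A)\le r\}.\tag{7}$$
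If $B$ is an erased version of $A$ with erasure probability $p_B$, then
$$\ell(U)=(1-p_B)\,I(U;A|E)+p_B\,I(A;E|U).\tag{8}$$
In that case the tradeoff is a projection of the region of tension of $(A,E)$ introduced in [11].

The next corollary identifies the two ends of the tradeoff.

**Corollary 3.2.** *Assume (2).*

*(i) At $R_A=H(A|B)$, giving $E^N$ to Alice does not increase the equivocation.*

*(ii) Suppose that the vectors $W(\cdot|a)$ are linearly independent, and that some $b_0$ has $W(b_0|a)>0$ for all $a$. Then $\Delta^*(r)=I(A;B|E)$ if and only if $r\ge H(\rho_E|A)$, where $\rho_E$ is viewed as a random variable.*

*Proof:* If $I(U;E|A)=0$, then $U-A-(B,E)$ is a Markov chain. The maximum of (4) over such $U$ is the optimal equivocation without encoder side information [3], [4, Corollary 3.2]. This proves (i).

For (ii), suppose that both terms of (6) vanish. The first gives $p(\cdot|u,e)W=\rho_eW$, and hence $p(\cdot|u,e)=\rho_e$. The second, evaluated at $B=b_0$, gives $p(\cdot|u,e)=p(\cdot|u)$. Thus $\rho_E$ is a function of $U$ as well as of $E$, and $I(U;E|A)\ge H(\rho_E|A)$. The choice $U=\rho_E$ has zero loss and attains equality. ∎

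Consider the example of [3], [4], with rates in bits. The source is a uniform bit, erased independently at Bob and Eve with probabilities $p_B,p_E\in(0,1)$. At the Slepian-Wolf rate $p_B$, the optimal equivocation is $\max\{p_E-p_B,0\}$. The strictly larger value $I(A;B|E)=p_E(1-p_B)$ is achievable exactly when $R_A\ge p_B+h_2(p_E)$, where $h_2$ is the binary entropy function. Alice must pay for a complete description of Eve's erasure pattern, so (1) fails.

## IV. Worst-Case Cost of the Side Information

Eve's alphabet can be arbitrarily large, so by Corollary 3.2 no fixed rate gives zero loss for all sources. We therefore allow a positive loss.

**Definition 4.1.** For $q\ge2$ and $r\ge0$, let
$$G_q(r)=\sup\,\big[I(A;B|E)-\Delta^*(r)\big],$$
where the supremum is over all distributions of the form (2) with $|\mathcal A|\le q$ and arbitrary finite $\mathcal B$ and $\mathcal E$.

Put $d=q-1$. Let $\mathbb S$ be the set of unit vectors in $\mathbb R^q$ with nonnegative entries, equipped with surface measure. For $\xi\in\mathbb S$, write $\xi^2$ for the probability vector $(\xi_a^2)_a$. Define
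$$\Omega_q=\frac1q\int_{\mathbb S}\mathrm e^{H(\xi^2)}\,d\xi,\qquad \gamma_q=\frac{d}{4\pi\mathrm e}\,\Omega_q^{2/d}.$$

**Theorem 4.1.** *For every $q\ge2$, the following hold.*

*(a) For $0\le r\le3q$,*
$$\frac12\ln\frac q{1+r}-2\;\le\;G_q(r)\;\le\;\frac12\ln\frac q{1+r}+5.$$

*(b) For $r\ge3d$,*
$$\frac{\gamma_q}2\,\mathrm e^{-2r/d}\;\le\;G_q(r)\;\le\;100\,\mathrm e^{-2r/d}.$$

*(c) $\displaystyle\lim_{r\to\infty}\mathrm e^{2r/d}\,G_q(r)=\gamma_q$.*

*The lower bounds in (a) and (b) hold for all $r\ge0$. Moreover, $\gamma_q\to1/8$ as $q\to\infty$, so that $\inf_q\gamma_q>0$.*

*Proof:* The upper bounds are proved in Appendix II, and the remaining claims in Appendix III. ∎

In the schemes for (a) and (b), Alice hides the true symbol among decoys that Eve finds plausible. For (b), all the decoys are drawn from Eve's posterior. For (a), Alice draws only a few in a way that depends on $E$, and mixes them with many that do not. This mixing keeps $I(U;E|A)$ small. None of our auxiliary variables depends on Bob's channel $W$.

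**Corollary 4.2.** *Let $P_q(g)=\inf\{r\ge0:G_q(r)\le g\}$ and $\psi(g)=-\ln(1-\mathrm e^{-2g})$. There are absolute constants $c,C>0$ such that, for all $q\ge2$ and $g>0$,*
$$c\,\big(1+q\psi(g)\big)\le1+P_q(g)\le C\,\big(1+q\psi(g)\big).$$

*Proof:* The lower bounds of Theorem 4.1 give $1+P_q(g)\ge q\mathrm e^{-2g-4}$ and $P_q(g)\ge\frac d2\ln\frac{\gamma_q}{2g}$. The upper bounds give $P_q(g)\le q\mathrm e^{10-2g}$ for $g\ge5$, and $P_q(g)\le\max\{3d,\frac d2\ln\frac{100}g\}$ for all $g$. The claim follows because $\psi$ is positive and continuous, with $\psi(g)\sim\mathrm e^{-2g}$ as $g\to\infty$ and $\psi(g)\sim\ln(1/g)$ as $g\to0$. ∎

The following example shows where the large cost comes from. Eve holds a table $E=(T_1,\ldots,T_L)$ of independent entries, each uniform on $\{1,\ldots,M\}$. Bob holds an independent uniform address $B\in\{1,\ldots,L\}$. The source is $A=(B,T_B)$. Then (2) holds, $H(A|B)=\ln M$, and $I(A;B|E)=\ln L$. Alice must deliver one entry without revealing its address to someone who holds the table. This resembles single-server private information retrieval [12], [13], with the difference that Alice knows both the table and the address.

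**Proposition 4.3.** *For the table source, $\Delta^*(r)\le\ln(1+r+2L/M)$ for all $r\ge0$.*

*Proof:* Fix an admissible $U$ with $I(U;E|A)\le r$. Let $\kappa_{u,b}$ be the distribution of $T_B$ given $U=u$ and $B=b$, chosen arbitrarily if that event has probability zero. Put $S=\sum_b\kappa_{U,b}(T_b)$. Taking $\kappa_{U,b}(T_b)/S$ as the reference distribution of $B$ given $(U,E)$, we get
$$H(A|U,E)=H(B|U,E)\le\mathbb E\ln S+H(A|U,B).$$
Hence the right side of (4) is at most $\ln\mathbb ES$.

Given $A=a=(b_0,x)$, the entries $T_b$ with $b\ne b_0$ are independent and uniform. The Donsker-Varadhan inequality $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Q\mathrm e^f$ therefore gives
$$\mathbb E\Big[\sum_{b\ne b_0}\kappa_{u,b}(T_b)\,\Big|\,u,a\Big]\le D(p_{E|u,a}\|p_{E|a})+\sum_{b\ne b_0}\ln\Big(\frac1M\sum_{t=1}^M\mathrm e^{\kappa_{u,b}(t)}\Big).$$
Since $\mathrm e^s\le1+2s$ on $[0,1]$, each logarithm is at most $2/M$. The divergence averages to $I(U;E|A)$, and the term $b=b_0$ of $S$ is at most 1. Thus $\mathbb ES\le1+r+2L/M$. ∎

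For $L=M$, an equivocation of $\Delta$ requires $r\ge\mathrm e^{\Delta}-3$. For instance, $L=M=2^{32}$ gives a 64-bit source, for which (1) predicts 32 bits of equivocation at a rate of 32 bits. In fact, even 16 bits of equivocation require more than 94,000 bits per symbol. Since $B$ is a function of $A$, the same is true when Alice is given both side information sequences.

Our last example shows that the upper bounds of Theorem 4.1 need assumption (2).

**Proposition 4.4.** *For every $L\ge1$ there is a distribution, not of the form (2), with binary $A$ and $I(A;B|E)=\ln2$, for which every achievable pair satisfies $\Delta\le R_A/L$.*

*Proof:* Let $A$ and the entries of $E=(T_1,\ldots,T_L)$ be independent uniform bits. Let $B=(V,A\oplus T_V)$, where $V$ is an independent uniform address. Then $I(A;B|E)=\ln2$, and $B$ is independent of $A$. By Fano's inequality, with $\delta\to0$ as the error probability vanishes,
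$$H(A^N|J,E^N)\le H(A^N|J)\le I(A^N,J;B^N)+N\delta=I(J;B^N|A^N)+N\delta.$$
List the bits of $E^N$ as $K_1,\ldots,K_{NL}$. The addresses $V^N$ are independent of $(A^N,E^N,J)$. They select a set $\mathcal T$ of positions that contains each position with probability $1/L$. Thus $I(J;B^N|A^N)$ is the average over $\mathcal T$ of
$$I(J;K_{\mathcal T}|A^N)\le\sum_{t\in\mathcal T}I(J;K_t|A^N,K^{t-1}),$$
where the inequality uses the independence of the bits. The average of the right side is $I(J;E^N|A^N)/L\le(\ln|\mathcal J|)/L$. ∎

## V. Conclusion

We have studied the rate that an encoder needs in order to exploit the eavesdropper's side information. For conditionally independent observations, this knowledge is worthless at the Slepian-Wolf rate. Obtaining its full benefit to within a fixed loss takes, in the worst case, a rate proportional to the size of the source alphabet. We have determined the worst-case tradeoff up to absolute constants, and exactly in the limit of high rate. The sharp constants for $r=O(q)$ remain open.

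## Appendix I: Proof of Theorem 3.1

The quantities $H(E|A,U)$ and $H(A|U,E)-H(A|U,B)$ are averages of continuous functions of $p(a,e|u)$. The support lemma [14, Appendix C] therefore gives the cardinality bound. By compactness, the region (3)-(4) is closed.

*Inner bound:* Alice applies a Wyner-Ziv code [14, Section 11.3] to the source $(A,E)$. From a codebook of rate $I(U;A,E)+\epsilon$ she selects a codeword $\hat U^N$, which is a function of $(A^N,E^N)$. With high probability it is jointly typical with $(A^N,B^N,E^N)$, and Bob recovers it from a bin index of rate $I(U;A,E|B)+2\epsilon$. Alice also sends a bin index $J'$ of $A^N$, of rate $H(A|U,B)+\epsilon$, from which Bob recovers $A^N$. By admissibility, the total rate is $H(A|B)+I(U;E|A)+3\epsilon$.

Joint typicality gives $H(E^N|\hat U^N)\le N(H(E|U)+\epsilon)$ for large $N$. Hence
$$\begin{aligned}H(A^N|J,E^N)&\ge H(A^N|\hat U^N,E^N)-H(J')\\&=H(A^N,E^N)-H(\hat U^N)-H(E^N|\hat U^N)-H(J')\\&\ge N\,[H(A|U,E)-H(A|U,B)-3\epsilon].\end{aligned}$$

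*Outer bound:* Fano's inequality gives $H(A^N|J,B^N)\le N\delta$, where $\delta\to0$ as $\epsilon\to0$. Let $U_i=(J,B^{i-1},E_{i+1}^N)$. By (2), $B_i-A_i-(A^N,E_i,U_i)$ is a Markov chain. Telescoping as in [2],
$$\begin{aligned}H(A^N|J,E^N)-N\delta&\le H(A^N|J,E^N)-H(A^N|J,B^N)\\&=\sum_i\big[I(A^N;B_i|U_i)-I(A^N;E_i|U_i)\big]\\&\le\sum_i\big[I(A_i;B_i|U_i)-I(A_i;E_i|U_i)\big].\end{aligned}$$
For the rate,
$$\begin{aligned}\ln|\mathcal J|&\ge I(J;A^N|B^N)+I(J;E^N|A^N,B^N)\\&\ge NH(A|B)-N\delta+\sum_i\big[H(E_i|A_i)-H(E_i|J,A^N,B^N,E_{i+1}^N)\big]\\&\ge NH(A|B)-N\delta+\sum_iI(U_i;E_i|A_i).\end{aligned}$$
Take $U=(U_Q,Q)$, with $Q$ an independent uniform time index, and let $\epsilon\to0$. ∎

## Appendix II: Upper Bounds in Theorem 4.1

By (7), it suffices to construct suitable admissible variables $U$. We may assume that $|\mathcal A|=q$, by adding symbols of probability zero.

### A. Part (a)

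A constant $U$ has loss $I(A;E|B)\le I(A;E)$, and $U=A$ has loss $I(A;B|E)\le H(A|E)$. Both have zero excess rate, and the two bounds sum to $H(A)$. Thus
$$G_q(r)\le\tfrac12\ln q\quad\text{for all }r\ge0.\tag{9}$$
This proves the claim for $r<3$.

For $3\le r\le3q$, let $K\ge0$ be the largest integer with $3\cdot2^K\le r$. Set
$$\theta=\sqrt{2^K/q}\le1,\qquad w_j=\frac{2^j}{q\theta}\quad(0\le j\le K),$$
so that $w_K=\theta$. Define the *level* $f(a,e)$ as the least $j$ with $\rho_e(a)\le w_j$, and put $f(a,e)=\infty$ if $\rho_e(a)>\theta$. Note that
$$w_j<2\rho_e(a)\quad\text{whenever }f(a,e)=j\in\{1,\ldots,K\}.\tag{10}$$

Given $E=e$, and independently of $(A,B)$, draw an array $Z=(Z_{a,j})$, $a\in\mathcal A$, $0\le j\le K$, of independent Poisson variables with means
$$\lambda_e(a,j)=\theta\,4^{-j}+\theta\,\mathbf 1\{f(a,e)=j\ge1\}.$$
Denote its distribution by $P_e$, and let $F=f(A,E)$. If $F=\infty$, set $U=A$. Otherwise, let $U$ be the array $Z$ with its $(A,F)$ entry increased by one. In the latter case $\lambda_E(A,F)\ge\theta$.

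*Excess rate.* The variable $U$ is a function of $(A,F,Z)$, and $Z-E-A$ is a Markov chain. Hence
$$I(U;E|A)\le H(F)+I(Z;E)\le\ln(K+2)+\max_eD(P_e\|P_*),$$
where $P_*$ is the product of Poisson distributions with means $\theta4^{-j}$. Only symbols $a$ with a level $j\in\{1,\ldots,K\}$ contribute to the divergence. Each contributes
$$\theta\big[(1+4^{-j})\ln(1+4^j)-1\big]\le\theta\ln(1+4^j)\le\theta2^j\le2q\theta^2\rho_e(a),$$
where the last step is (10). Summing over $a$ gives
$$I(U;E|A)\le\ln(K+2)+2^{K+1}\le3\cdot2^K\le r.$$

*First term of (5).* As the reference distribution of $U$ given $E=e$, take $\frac12P_e$ on arrays and $\frac12\rho_e$ on symbols. If $f(a,e)=j<\infty$, the form of the Poisson distribution gives
$$p(u|a,e)=P_e(u)\,\frac{u_{a,j}}{\lambda_e(a,j)},\qquad \mathbb E[U_{a,j}|a,e]=1+\lambda_e(a,j).$$
By Jensen's inequality, the divergence of $p(\cdot|a,e)$ from the reference is then at most $\ln(2+2/\theta)$. If $f(a,e)=\infty$, it equals $\ln(2/\rho_e(a))\le\ln(2/\theta)$. Therefore
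$$I(A;U|E)\le\ln(4/\theta).\tag{11}$$

*Remaining terms of (5).* For an array $u$, put $s_u(a)=\sum_jw_ju_{a,j}$, and take the reference distribution $Q(a|b,u)\propto s_u(a)W(b|a)$. If $u$ is a symbol, let $Q(\cdot|b,u)$ be concentrated on $u$.

When $F<\infty$, we have $s_U(A)\ge w_F\ge\rho_E(A)$, and $s_U(a)=s_Z(a)$ for $a\ne A$. Since $p(A|B,E)=\rho_E(A)W(B|A)/p(B|E)$,
$$\frac{p(A|B,E)}{Q(A|B,U)}=p(A|B,E)\left(1+\frac{\sum_{a\ne A}s_Z(a)W(B|a)}{s_U(A)W(B|A)}\right)\le1+\frac{\sum_as_Z(a)W(B|a)}{p(B|E)}.$$
The final bound also holds when $F=\infty$, since the left side is then at most 1. Given $E$, the variables $Z$ and $B$ are independent. The expectation of the last fraction is therefore at most
$$\mathbb E\sum_{a,j}w_j\lambda_E(a,j)\le\sum_{j\ge0}2^{-j}+2\theta\le4,$$
where we used (10) again. Jensen's inequality now gives
$$H(A|B,U)-H(A|B,E)\le\ln5.\tag{12}$$

By (5), (11) and (12), $\ell(U)\le\ln(20/\theta)$. Since $2^K>r/6\ge(1+r)/8$,
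$$\ell(U)\le\frac12\ln\frac q{1+r}+\ln(20\sqrt8)\le\frac12\ln\frac q{1+r}+5.$$

### B. Part (b)

Given $E=e$, draw $k-1$ independent samples from $\rho_e$, independently of $(A,B)$. Let $U=(U_a)_a$ be the histogram of these samples together with $A$. Hiding a true sample among independent ones is a familiar device, used for example in the contrastive bound of [15].

By exchangeability, $P(A=a|U,E)=U_a/k$. Thus $(A,B)-U-E$ is a Markov chain, and the second term of (6) vanishes. Since $\mathbb E[U_a|A=a,E=e]=1+(k-1)\rho_e(a)$,
$$\ell(U)\le I(U;A|E)\le\ln\mathbb E\frac{U_A}{k\rho_E(A)}\le\ln\Big(1+\frac dk\Big)\le\frac dk.\tag{13}$$

We bound the excess rate by Shtarkov's sum [16]. Let $P_\rho(n)$ be the multinomial probability of the histogram $n$. For a set $\mathcal P$ containing every $\rho_e$, put $S_k(\mathcal P)=\sum_n\sup_{\rho\in\mathcal P}P_\rho(n)$. Taking the normalized supremum as the reference distribution of $U$,
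$$I(U;E|A)\le I(A,U;E)=I(U;E)\le\ln S_k(\mathcal P).\tag{14}$$

Let $\phi(i)=i^i\mathrm e^{-i}/i!$, with $\phi(0)=1$. Then $\max_\rho P_\rho(n)=\prod_a\phi(n_a)/\phi(k)$. For $i\ge1$, Stirling's bounds give
$$\frac1{\mathrm e\sqrt i}\le\phi(i)\le\frac1{\sqrt{2\pi i}}\le\binom{2i}i4^{-i}.$$
A largest entry $n_{a^*}$ of $n$ is at least $k/q$, so
$$\max_\rho P_\rho(n)\le1.09\sqrt q\prod_{a\ne a^*}\phi(n_a).\tag{15}$$
Also $\sum_i\phi(i)z^i\le(1-z)^{-1/2}$ for $0<z<1$. Summing (15) over $a^*$ and over the other $d$ entries, whose total is at most $k$, gives
$$S_k(\mathcal P)\le1.09\,q^{3/2}z^{-k}(1-z)^{-d/2}.$$
Take $z=2k/(2k+d)$ and use $q\le2^d$. For $k\ge d$, we obtain
$$S_k(\mathcal P)\le1.09\,q^{3/2}\big(\mathrm e(1+2k/d)\big)^{d/2}\le(80k/d)^{d/2}.$$

Now let $r\ge3d$ and $k=\lfloor d\,\mathrm e^{2r/d}/80\rfloor$. Since $\mathrm e^6/80>5$, we have $k\ge d\,\mathrm e^{2r/d}/100\ge d$. By (14) the excess rate is at most $r$, and by (13) the loss is at most $100\,\mathrm e^{-2r/d}$.

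### C. Part (c)

Fix $q$ and $0<\eta<1/(2q)$, and let $\mathcal P_\eta=\{\rho:\min_a\rho(a)<\eta\}$. We construct a variable with loss at most $g$, and let $g\to0$. All $o(1)$ terms below are uniform over $p(a,e)$ and $W$. We first treat two special classes of sources.

*Sources with every $\rho_e\in\mathcal P_\eta$.* Use the histogram of part B with $k=\lceil d/g\rceil$. If all entries of $n$ exceed $2\eta k$, Hoeffding's inequality gives $P_\rho(n)\le\exp(-2\eta^2k)$ for $\rho\in\mathcal P_\eta$. There are at most $(k+1)^d$ histograms, so those of this kind contribute $o(1)$ to $S_k(\mathcal P_\eta)$.

Any other histogram has an entry of size at most $2\eta k$, which is not a largest entry. By (15) and the bound $\sum_{i\le x}\phi(i)\le1+\sqrt x$, these histograms contribute at most $1.09\,q^{5/2}(1+\sqrt{2\eta k})(1+\sqrt k)^{d-1}$. The excess rate $r_1$ therefore satisfies
$$\mathrm e^{r_1}\le\big(C_q\sqrt\eta+o(1)\big)\,g^{-d/2},\tag{16}$$
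where $C_q$ depends only on $q$.

*Sources with no $\rho_e\in\mathcal P_\eta$.* Given $E=e$, let $\xi=\sqrt{\rho_e}\in\mathbb S$. Let $Y$ be a standard Gaussian vector in the $d$-dimensional space $\xi^\perp$, conditioned on $|Y|\le\sigma^{-1/2}$, where $\sigma\to0$. Define
$$U(a)=\rho_e(a)+2\sigma\xi_aY_a.$$
For small $\sigma$ this is a probability vector, and $U(a)/\rho_e(a)=1+o(1)$. We couple $U$ with $A$ by setting
$$P(A=a|E,U)=\bar\rho(a):=\tfrac12\big(\rho_E(a)+U(a)\big),$$
and generate $B$ from $A$ through $W$. This preserves $p(a,e)$, because $\mathbb E[U|E]=\rho_E$.

In the second term of (6), take as reference the posterior of $A$ given $B$ under the prior $U$. The chain rule for divergence gives
$$\ell(U)\le\mathbb E\big[D(\bar\rho W\|\rho_EW)+D(\bar\rho\|U)-D(\bar\rho W\|UW)\big].$$
If $Q/P=1+o(1)$ uniformly, then $D(P\|Q)=(\frac12+o(1))\sum(P-Q)^2/P$. Passing through $W$ preserves this condition on the ratios. Since $\bar\rho-\rho_E=U-\bar\rho$, the first and third divergences agree up to a factor $1+o(1)$. The third is at most the second, by data processing. Consequently
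$$\ell(U)\le(1+o(1))\,\mathbb ED(\bar\rho\|U)=(1+o(1))\,\sigma^2d/2.$$
We can thus ensure $\ell(U)\le g$ with $\sigma^2=(1-o(1))\,2g/d$.

For the excess rate, write
$$I(U;E|A)=I(U;E)+I(U;A|E)-I(U;A).$$
The middle term is $\mathbb ED(\bar\rho\|\rho_E)=o(1)$. With $\mu=p_A$, whose entries are at least $\eta$,
$$I(U;A)\ge\mathbb E\ln\frac{U(A)}{\mu(A)}=\mathbb ED(U\|\mu)+o(1).$$
Let $h$ denote differential entropy with respect to surface measure on $\mathbb S$. The map $\sigma Y\mapsto\sqrt U$ is injective. Its differential is the restriction to $\xi^\perp$ of a diagonal matrix with entries $\xi_a/\sqrt{U(a)}=1+o(1)$. Hence
$$h(\sqrt U\,|E)=\tfrac d2\ln(2\pi\mathrm e\sigma^2)+o(1).$$
A reference density proportional to $\exp(-D(\zeta^2\|\mu))$, $\zeta\in\mathbb S$, gives
$$h(\sqrt U)-\mathbb ED(U\|\mu)\le\ln\int_{\mathbb S}\mathrm e^{H(\zeta^2)}\prod_a\mu(a)^{\zeta_a^2}\,d\zeta\le\ln\Omega_q.$$
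The last step holds because the integral is symmetric and concave in $\mu$, and so is largest for uniform $\mu$. Together, these estimates show that the excess rate $r_0$ satisfies
$$\mathrm e^{r_0}\le(1+o(1))\,\Omega_q\,(2\pi\mathrm e\sigma^2)^{-d/2}=(1+o(1))\,(\gamma_q/g)^{d/2}.\tag{17}$$

*General sources.* Let $V=\mathbf 1\{\rho_E\in\mathcal P_\eta\}$. Conditioning on $V$ changes neither $W$ nor the posteriors $\rho_e$. Apply the appropriate construction to each conditional source, and include $V$ in $U$. By (6), the loss is the average of the two conditional losses, so it is at most $g$. The excess rate is at most
$$H(V)+\sum_vP(V=v)\,r_v\le\ln(\mathrm e^{r_0}+\mathrm e^{r_1}).$$
Given $\gamma>\gamma_q$, choose $\eta$ so that $\gamma_q^{d/2}+C_q\sqrt\eta<\gamma^{d/2}$, and put $g=\gamma\,\mathrm e^{-2r/d}$. By (16) and (17), the excess rate is at most $r$ for all large $r$, uniformly over sources. Hence $\limsup_{r\to\infty}\mathrm e^{2r/d}G_q(r)\le\gamma_q$. ∎

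## Appendix III: Lower Bounds in Theorem 4.1

### A. Part (a)

Let $y=q/(1+r)$. If $y<1$, the claim is trivial. Otherwise, use the table source with $M=\lceil\sqrt y\,\rceil$ and $L=\lfloor q/M\rfloor$. Then $M\le2\sqrt y$ and $L\ge q/(2M)$. Proposition 4.3 gives
$$G_q(r)\ge-\ln\Big(\frac{1+r}L+\frac2M\Big)\ge-\ln\frac6{\sqrt y}\ge\frac12\ln y-2.$$

### B. Parts (b) and (c)

We use a Shannon lower bound on the sphere. The prior below is a tilted version of Jeffreys' prior, which plays the same extremal role in universal coding [17].

Let $\Xi\in\mathbb S$ have density $\mathrm e^{H(\xi^2)}/(q\Omega_q)$, and let $P(A=a|\Xi)=\Xi_a^2$. By symmetry $A$ is uniform, so
$$h(\Xi)=\ln\Omega_q+I(A;\Xi).$$
Fix $\eta>0$. Let $E$ be a finite quantization of $\Xi$ with $I(A;\Xi|E)\le\eta$, which exists by the uniform continuity of entropy. Let $B$ be $A$ erased with probability $1/2$.

Let $U$ attain the minimum in (7) for this source, and generate it from $(A,E)$ alone. Then $I(U;\Xi)\le I(A;\Xi)+I(U;E|A)$, and so
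$$h(\Xi|U)\ge\ln\Omega_q-r.\tag{18}$$

By (8), $\ell(U)=\frac12H(A|E)+\frac12H(A|U)-H(A|U,E)$. We have $H(A|\Xi)\le H(A|E)$, and $I(A;\Xi|U,E)\le I(A,U;\Xi|E)\le\eta$. Writing $\beta=G_q(r)+\eta$, we obtain
$$\beta\ge\tfrac12H(A|\Xi)+\tfrac12H(A|U)-H(A|U,\Xi).$$
Let $\zeta_U=\sqrt{p(\cdot|U)}\in\mathbb S$, and let $\tau$ be the posterior of $A$ given $(U,\Xi)$. Rewriting the right side and applying the log-sum inequality,
$$\beta\ge\mathbb E\sum_a\tau(a)\ln\frac{\tau(a)}{\Xi_a\,\zeta_U(a)}\ge\mathbb E\big[-\ln\langle\Xi,\zeta_U\rangle\big].\tag{19}$$

For $\zeta\in\mathbb S$, the set $\mathbb S$ lies in the hemisphere centered at $\zeta$. Projecting this hemisphere onto $\zeta^\perp$ gives, for $t>0$,
$$\int_{\mathbb S}\langle\xi,\zeta\rangle^{t+1}d\xi\le\int_{\{x\in\mathbb R^d:\,|x|\le1\}}(1-|x|^2)^{t/2}dx\le(2\pi/t)^{d/2}.$$
Take a reference density proportional to $\langle\xi,\zeta_U\rangle^{t+1}$, with $t=d/(2\beta)$. By (19),
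$$h(\Xi|U)\le\frac d2\ln\frac{2\pi}t+(t+1)\beta=\frac d2\ln\frac{4\pi\mathrm e\beta}d+\beta.$$
Comparing this with (18) and letting $\eta\to0$ yields
$$G_q(r)\,\mathrm e^{2G_q(r)/d}\ge\gamma_q\,\mathrm e^{-2r/d}\qquad\text{for all }r\ge0.\tag{20}$$

By (9), $\mathrm e^{2G_q(r)/d}\le q^{1/d}\le2$, so (20) gives the lower bound in (b). By the upper bound in (b), $G_q(r)\to0$ as $r\to\infty$. Thus (20) also gives $\liminf_{r\to\infty}\mathrm e^{2r/d}G_q(r)\ge\gamma_q$, which completes (c).

Finally, $\mathbb S$ has area $|\mathbb S|=2^{1-q}\pi^{q/2}/\Gamma(q/2)$, and $|\mathbb S|/q\le\Omega_q\le|\mathbb S|$. Stirling's formula gives $\Omega_q^{2/d}\sim\pi\mathrm e/(2d)$ as $q\to\infty$. Hence $\gamma_q\to1/8$. ∎
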